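# Three Measurements per Pixel: A Sharp Asymptotic Limit for $\ell^{1,\infty}$-Reconstruction with Distinct Atoms from Fine Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many pixels can be reconstructed from data $AUB^T\in\mathbb R^{L\times T}$ when $U$ is nonnegative and locally 1-sparse, and different pixels use different atoms of the dictionary $B$. Recovery is required for every such choice of atoms and almost all amplitudes. The forward operator $A$ may be designed freely.

If $B$ is a sufficiently fine discretization of an analytic curve, then no operator allows $\ell^{1,\infty}$-$\ell^{1,1}$-minimization to recover more than $(L+1)T/3+O(LT^{3/4}\sqrt{\log(LT)})$ pixels. The same holds for all row-wise mixed norms, also with total variation added on the coefficient images.

If $B$ is in addition a Chebyshev dictionary, an explicit operator attains this bound asymptotically as $L\to\infty$ and $T/\log^2L\to\infty$, whereas $\ell^{0,\infty}$-minimization reaches $(L-1)(T-1)$ pixels. In this setting the convex relaxation therefore loses exactly a factor of three.

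## 1 Introduction

In dynamic and spectral imaging, the signal in each pixel is often a multiple of a single atom from a dictionary. With $M$ pixels, $L$ detectors, $T$ time steps and $N$ atoms, the data are
$$W=AUB^T,\qquad A\in\mathbb R^{L\times M},\quad B\in\mathbb R^{T\times N},$$
where $U\in G:=\mathbb R_{\ge0}^{M\times N}$ has one nonzero entry per row. Heins, Moeller and Burger [1] proposed to reconstruct $U$ by solving
$$\min_{V\in G}\ \mathcal R(V)\quad\text{s.t.}\quad AVB^T=W \tag{1}$$
with $\mathcal R=\alpha\|\cdot\|_{1,\infty}+\beta\|\cdot\|_{1,1}$. Here $\|V\|_{1,\infty}$ is the largest row sum. It serves as a convex substitute for $\|V\|_{0,\infty}$, the largest number of nonzero entries in a row.

Their exact recovery theorem needs an injective $A$, hence $M\le L$. They also show that recovery can fail when two pixels share an atom, and they name the non-tightness of the relaxation as a possible cause of its shortcomings. We ask how far the restriction $M\le L$ can be lifted when no atom is shared, and how much the relaxation loses.

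For $J:\{1,\dots,M\}\to\{1,\dots,N\}$ and $c\in(0,\infty)^M$, let $U(J,c)$ have the entries $c_i$ at the positions $(i,J(i))$ and zeros elsewhere.

**Definition 1 (Recovery with Distinct Atoms).** Let $M\le N$. A functional $\mathcal R$ is *exact* for $(A,B)$ if, for every injective $J$ and almost every $c$, the matrix $U=U(J,c)$ is the unique solution of (1) with $W=AUB^T$.

### 1.1 Contributions

Without the product structure, $2M+1$ suitable measurements determine every nonnegative vector with $M$ nonzero entries (cf. Donoho and Tanner [2], and [3] for robustness). A convex program then needs about two measurements per pixel. For product measurements and arbitrary sparse supports, the guarantees are limited by those of the individual factors [4]. Eftekhari, Bendory and Tang [5] recover $M$ arbitrary positive sources in the plane from $(2M+1)^2$ product measurements, see also [6].

We show that the answer for local sparsity is *three* measurements per pixel. Consider sufficiently fine analytic Chebyshev dictionaries, and let $L\to\infty$ with $T/\log^2L\to\infty$. Then the largest $M$ for which some operator $A$ gives exactness is
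$$\Big(\frac13+o(1)\Big)LT\quad\text{for }\alpha\|\cdot\|_{1,\infty}+\beta\|\cdot\|_{1,1},\qquad(1+o(1))\,LT\quad\text{for }\|\cdot\|_{0,\infty}.$$
The main part is the proof that $1/3$ cannot be exceeded (Theorem 3). It needs no Chebyshev property and covers a large class of convex regularizers. Both the operator and the regularizer may depend on the dictionary.

For neighborly embeddings of a surface (cf. Kalai and Wigderson [7]), three conditions per point follow from tangency in two directions. Our pixels form a finite set, so tangency gives only two conditions. By [2], the bound is false for unstructured measurements. The third condition has to be extracted from the linear dependencies among the columns of an arbitrary matrix $A$.

Two of our tools are adapted from other areas. The choice of a scalar product in Section 4 is modelled on Forster's normalization [8] and the finiteness criterion for Brascamp–Lieb inequalities [9]. The counting argument in Appendix A follows ideas from sampling in matroids [10, 11].

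### 1.2 Organization of this Work

Section 2 introduces the regularizers and dictionaries and derives a source condition. Section 3 constructs the operators. In Section 4 we pass to the limit of fine dictionaries and obtain a problem on nonnegative polynomials, which is solved in Section 5.

## 2 Basic Properties and Formulations

In this section we fix the setting and express exactness in dual form. We write $a_i$ and $b_j$ for the columns of $A$ and $B$, and $\mathbf 1$ for a vector of ones. The bracket $[P]$ equals $1$ if the statement $P$ holds and $0$ otherwise. Families of vectors are counted with multiplicity. Throughout, $L\ge4$ and $T\ge3$.

### 2.1 Regularizers and Dictionaries

**Definition 2 (Admissible Regularizers).** A convex function $\mathcal R:G\to\mathbb R$ is *admissible* if $\mathcal R(V)\le\mathcal R(U(J,c))$ whenever $J$ is injective and $V\mathbf 1=c$.

Every $V\in G$ is a convex combination of locally 1-sparse matrices with the same row sums. Hence every convex function that is invariant under permutations within each row is admissible. This includes $\alpha\|\cdot\|_{1,\infty}+\beta\|\cdot\|_{1,1}$ for $\alpha,\beta\ge0$ and all row-wise $\ell^{p,q}$-norms. By the triangle inequality, the sum of a fixed seminorm over the columns of $V$ is admissible too. An example is total variation on the coefficient images, whose addition is suggested in [1]. Sums of admissible functions are admissible.

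Let $I$ be a compact interval of positive length and $b:I\to\mathbb R^T$ a curve. A *$\delta$-fine dictionary* for $b$ has the columns $b_j=b(\theta_j)$, where $\theta_1<\dots<\theta_N$ and every point of $I$ is within distance $\delta$ of some $\theta_j$.

We call $B$ a *Chebyshev dictionary* if all its $T\times T$ minors are nonzero and have the same sign. Then any $T$ atoms are linearly independent, and every nonzero vector in $\ker B$ has at least $T$ sign changes (cf. [12]).

**Remark 1.** The kinetic dictionary of [1], with time steps $0<\tau_1<\dots<\tau_T$ and input curve $C_A$, comes from the analytic curve
$$b(\theta)=\Big(\int_0^{\tau_k}C_A(\tau)e^{-\theta(\tau_k-\tau)}\,d\tau\Big)_{k=1}^T .$$
It is a Chebyshev dictionary for $C_A(\tau)=\tau^pe^{-\gamma\tau}$ with $p\in\mathbb N_0$. Indeed, a nontrivial combination of its coordinates is the Laplace transform of a function $e^{\gamma s}\sum_k\lambda_k(\tau_k-s)_+^p$. This function has at most $T-1$ sign changes by Rolle's theorem, so its transform has at most $T-1$ real zeros [12]. Normalizing the atoms preserves both properties.

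### 2.2 Source Conditions

If any functional is exact, then
$$M\le LT. \tag{2}$$
Otherwise, for fixed $J$, there would be an $e\neq0$ such that $U(J,c)$ and $U(J,c+e)$ always have the same data. They cannot both be unique solutions.

Let $\mathcal B$ be the space of functions on $I$ spanned by $1$ and the coordinates of $b$.

**Lemma 1 (Strict Source Condition).** Let an admissible $\mathcal R$ be exact for $(A,B)$, where $b_j=b(\theta_j)$. Then there are $x_1,\dots,x_M\in\mathbb R^{L+1}$ with the following property. For every injective $J$ there is a linear map $q:\mathbb R^{L+1}\to\mathcal B$ such that
$$q(x_i)(\theta_{J(i)})=0,\qquad q(x_i)(\theta_j)>0\quad\text{for }j\ne J(i). \tag{3}$$

*Proof.* By admissibility, $\phi(c):=\mathcal R(U(J,c))$ is the same convex function for all injective $J$. Each cone
$$K_J=\{H\mid AHB^T=0,\ h_{ij}\ge0\text{ for }j\ne J(i)\}$$
is generated by finitely many nonzero matrices. Avoiding countably many null sets, we choose $c>0$ such that $U(J,c-H\mathbf 1/k)$ is recovered for all injective $J$, all generators $H$ of $K_J$ and all large $k\in\mathbb N$.

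For large $k$, adding $H/k$ to this matrix gives a different feasible matrix with row sums $c$. Hence $\phi(c-H\mathbf 1/k)<\phi(c)$. Fix a subgradient $g\in\partial\phi(c)$. Then $\langle g\mathbf 1^T,H\rangle>0$ for all generators.

Let $P_J$ have zeros at the positions $(i,J(i))$ and ones elsewhere. For small $\varepsilon>0$, the functional $g\mathbf 1^T-\varepsilon P_J$ is nonnegative on $K_J$. By Farkas' lemma there is a $Q$ such that $g\mathbf 1^T+A^TQB$ vanishes at the positions $(i,J(i))$ and is at least $\varepsilon$ elsewhere. Put $x_i=(a_i,g_i)$ and $q(a,\gamma)(\theta)=\gamma+a^TQb(\theta)$. ∎

By (3), any two of the $x_i$ are linearly independent.

## 3 Exact Recovery with Non-Injective Operators

We now construct operators for which the number of pixels is proportional to $LT$.

**Theorem 1 (Recovery with Three Measurements per Pixel).** Let $B$ be a Chebyshev dictionary with $N\ge LT$, and let
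$$M=2\Big\lfloor\frac{L-1}3\Big\rfloor\Big\lfloor\frac{T-1}2\Big\rfloor\ \ge\ \frac{(L-3)(T-2)}3 .$$
There is a nonnegative $A\in\mathbb R^{L\times M}$ such that, for every injective $J$ and every $c>0$, the matrix $U(J,c)$ is the only feasible point of (1) for its own data.

*Proof.* Divide the pixels into $\lfloor(L-1)/3\rfloor$ blocks, each consisting of two groups of $m=\lfloor(T-1)/2\rfloor$ pixels. We use three kinds of detectors:

- one for each group, which sees the pixels of the group with weight $1$;
- one for each block, which sees pixel $i$ of the block with weight $i$;
- one which sees every pixel $i$ with weight $i^2$.

Any remaining rows of $A$ are zero. Let $V\in G$ have the same data as $U=U(J,c)$.

The sum of the rows of $V-U$ over a group lies in $\ker B$. It has at most $m$ negative entries, hence at most $2m<T$ sign changes, and so it vanishes. Thus only the columns $J(i)$ of $V$ are nonzero. Column $J(i)$ is supported in the group of $i$, and $\sum_kv_{kJ(i)}=c_i$.

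The $2m$ atoms used in a block are linearly independent. The block detector therefore gives $\sum_kk\,v_{kJ(i)}=ic_i$. With these two identities, the last detector gives
$$\sum_i\Big(\sum_k(k-i)^2v_{kJ(i)}\Big)b_{J(i)}=0 .$$
Since $\ker B$ contains no nonzero nonnegative vector, $V=U$. ∎

**Theorem 2 (Recovery without Relaxation).** Let $B$ be a Chebyshev dictionary with $N\ge LT$, and let $M=(L-1)(T-1)$. Then $\|\cdot\|_{0,\infty}$ is exact for some $A\in\mathbb R^{L\times M}$.

*Proof.* Form $L-1$ groups of $T-1$ pixels, each with its own summing detector. The last detector sees every pixel $i$ with weight $i$.

For almost every $c$, the signal $\sum c_ib_{J(i)}$ of a group lies in the span of no other set of at most $T-1$ atoms. A feasible $V$ with $\|V\|_{0,\infty}\le1$ therefore arises from $U(J,c)$ by a permutation $\pi$ of the rows. The last detector requires $\sum_ic_i(\pi(i)-i)b_{J(i)}=0$. Unless $\pi$ is the identity, this fails for almost every $c$. ∎

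## 4 The Limit of Fine Dictionaries

In this section we let $\delta\to0$. The vectors of Lemma 1 depend on the dictionary and may degenerate, so we normalize them first.

Two vectors $x,x'$ outside a subspace $E$ are *parallel modulo $E$* if $x'-\lambda x\in E$ for some $\lambda>0$. For a family $X$, let $\nu(X,E)$ be the largest number of disjoint pairs in $X$ that are parallel modulo $E$. We write $\hat z=z/|z|$.

### 4.1 Choice of a Subspace and a Scalar Product

Let $M\ge2$, and let $x_1,\dots,x_M$ be as in Lemma 1. For subspaces $E\subseteq\mathbb R^{L+1}$ put
$$w(E)=\tfrac32\#\{i\mid x_i\in E\}+\nu(\{x_1,\dots,x_M\},E).$$
Choose $F\ne0$ that maximizes $w(F)/\dim F$, and set $d=\dim F$. The maximum $\bar n$ satisfies
$$\bar n\ \ge\ n:=\frac{3M}{2(L+1)}. \tag{4}$$

Let $X$ consist of the $x_i$ that lie in $F$. Take a largest collection of disjoint pairs $x_i,x_{i'}$ that are parallel modulo $F$. Let $Y$ consist of the corresponding vectors $x_{i'}-\lambda x_i\in F\setminus\{0\}$. Then $\frac32|X|+|Y|=\bar nd$, and
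$$\tfrac32|X\cap E|+|Y\cap E|+\nu(X,E)\le w(E)\le\bar n\dim E\qquad\text{for }0\ne E\subseteq F. \tag{5}$$

For a linear isomorphism $S:F\to\mathbb R^d$ and a collection $\pi$ of disjoint pairs in $X$, define
$$\Psi(S,\pi)=\frac32\sum_{x\in X}\log|Sx|+\sum_{y\in Y}\log|Sy|+\sum_{\{x,x'\}\in\pi}\log\big|\widehat{Sx'}-\widehat{Sx}\big|-\bar n\log|\det S| .$$

**Lemma 2 (Boundedness of the Energy).** $\Psi$ is bounded from below.

*Proof.* Suppose that $\Psi(S_k,\pi)\to-\infty$. Let $e^{\sigma_1}\le\dots\le e^{\sigma_d}$ be the singular values of $S_k$. Along a subsequence, the right singular vectors converge. Let $E_j$ be the span of the first $j$ limits. If $z_k\to z\ne0$, then
$$\log|S_kz_k|\ge\sigma_d-\sum_{j<d}(\sigma_{j+1}-\sigma_j)[z\in E_j]-O(1). \tag{6}$$

After passing to a further subsequence, we can order each pair of $\pi$ so that $\lambda_k=|S_kx'|/|S_kx|\to\lambda\in[0,1]$. The three terms of $\Psi$ that belong to this pair add up to
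$$\tfrac32\log|S_kx|+\tfrac12\log|S_kx'|+\log|S_k(x'-\lambda_kx)| .$$
The weight that they place in a subspace $E$ is $\frac32[x\in E]+\frac12[x'\in E]+[x'-\lambda x\in E]$. This is at most
$$\tfrac32[x\in E]+\tfrac32[x'\in E]+[x,x'\text{ are parallel modulo }E].$$

By (5), all terms together place weight at most $\bar nj$ in $E_j$. Their total weight is $\bar nd$. Since $\log|\det S_k|=d\sigma_d-\sum_{j<d}j(\sigma_{j+1}-\sigma_j)$, summing (6) gives $\Psi(S_k,\pi)\ge-O(1)$, a contradiction. ∎

### 4.2 The Limit System

**Definition 3 (Systems and Certificates).** A *system* $Z$ in $\mathbb R^d$, $d\ge1$, is a finite family of *points* $x\ne0$ and *doublets* $(u,v)$ with $v\notin\mathbb Ru$, where $u=0$ is allowed. Its *size* is the number of nonzero vectors occurring in it. If $Z^\circ$ is the family of its points, its *value* at a subspace $E$ is
$$\operatorname{val}(Z,E)=\tfrac32|Z^\circ\setminus E|-\nu(Z^\circ,E)+\sum_{(u,v)\in Z}\Big([u\notin E]+\dim\frac{\operatorname{span}(u,v)+E}{E}\Big).$$

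Let a real *node* $t_z$ be given for each member $z$ of a subfamily $Z'\subseteq Z$. A *certificate* for $Z'$ is a nonzero linear map $q$ from $\mathbb R^d$ to the real polynomials of degree at most $T+2$ such that

- $q(x)\ge0$ on $\mathbb R$ for all points $x$ of the whole system $Z$;
- $(t-t_z)^2$ divides $q(x)$ for each point $z=x$ of $Z'$;
- $(t-t_z)^4$ divides $q(u)$ and $(t-t_z)^2$ divides $q(v)$ for each doublet $z=(u,v)$ of $Z'$.

Limits of linear maps will always be taken along subsequences, after scaling the maps to norm one. They are therefore nonzero.

**Proposition 1 (Existence of a Limit System).** Let $b$ be real analytic and $M\ge2$. Suppose that there are arbitrarily fine dictionaries for $b$ for which some admissible regularizer is exact with some $A\in\mathbb R^{L\times M}$. Then there is a system $Z$ of size at most $M$ such that, with $n$ from (4),

(i) $\operatorname{val}(Z,E)\ge n\operatorname{codim}E$ for all subspaces $E$;

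(ii) $Z$ has a certificate for every choice of nodes.

*Proof.* Take a sequence of such dictionaries with $\delta_k\to0$. Apply Subsection 4.1 to each, and choose $(S_k,\pi_k)$ within $1$ of the infimum of $\Psi$. We suppress the dependence of the vectors and of $\Psi$ on $k$.

Along a subsequence, $d$, $\bar n$, all index sets and $\pi_k=\pi$ are constant. We may also assume that the unit vectors $\widehat{S_kx}$ and $\widehat{S_ky}$ converge, as do the normalized differences of $\widehat{S_kx'}$ and $\widehat{S_kx}$ for the pairs in $\pi$.

Call a pair of $\pi$ *close* if its two unit vectors have the same limit $u$. Its normalized difference then tends to a unit vector $v\perp u$. We let $Z$ consist of

- the doublet $(u,v)$ for each close pair;
- the doublet $(0,\lim\widehat{S_ky})$ for each $y\in Y$;
- the point $\lim\widehat{S_kx}$ for each $x\in X$ that is not in a close pair.

*Proof of (i).* For $\tau>0$, let $D$ be the identity on $E$ and multiplication by $e^\tau$ on $E^\perp$. Let $\pi'$ consist of the close pairs and of $\nu(Z^\circ,E)$ disjoint pairs whose limit points are parallel modulo $E$. We have
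$$-1\le\Psi(DS_k,\pi')-\Psi(S_k,\pi).$$
As $k\to\infty$, the contributions to the right-hand side are bounded as follows, with $O(1)$ independent of $\tau$.

- A point $x$ contributes $\frac32\log|Dx|\le\frac32\tau[x\notin E]$.
- A doublet $(0,v)$ contributes $\log|Dv|\le\tau[v\notin E]$.
- For a close pair, the derivative of $z\mapsto\widehat{Dz}$ at $u$ in direction $v$ has length $|Du\wedge Dv|/|Du|^2$. The pair thus contributes $\log|Du|+\log|Du\wedge Dv|$. This is at most $\tau$ times its term in $\operatorname{val}(Z,E)$.
- Removing the distance terms of the other pairs of $\pi$ contributes $O(1)$.
- The distance term of each non-close pair of $\pi'$ is at most $-\tau+O(1)$, because $|\widehat{Dx'}-\widehat{Dx}|\le2|x'-\lambda x|/|Dx'|$ when $x'-\lambda x\in E$ and $\lambda>0$.
- The determinant contributes $-\bar n\tau\operatorname{codim}E$.

Hence $-1\le\tau(\operatorname{val}(Z,E)-\bar n\operatorname{codim}E)+O(1)$. Letting $\tau\to\infty$ gives (i).

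*Proof of (ii).* Let $t_1,\dots,t_M\in I$ be distinct. Choose $\theta_{J(i)}$ nearest to $t_i$, so that $J$ is injective for large $k$, and let $q_k$ satisfy (3). The family $X\cup Y$ is nonempty and $q_k$ annihilates none of its members, so $q_kS_k^{-1}\neq0$.

A limit $q:\mathbb R^d\to\mathcal B$ of these maps satisfies
$$\begin{aligned}&q(x)\ge0,\quad q(x)(t_i)=0,\\ &q(u)\ge0,\quad q(u)(t_i)=q(u)(t_{i'})=0,\quad q(v)(t_i)\ge0\ge q(v)(t_{i'})\end{aligned} \tag{7}$$
for each point $x$ coming from a pixel $i$ and each doublet $(u,v)$ coming from pixels $i,i'$. For the last two inequalities, note that $v$ is a limit of positive multiples of vectors $S_k(x_{i'}-\lambda x_i)$ with $\lambda>0$.

Next we replace $\mathcal B$ by polynomials. Let $m=\dim\mathcal B\le T+1$. By analyticity, the Wronskian of $\mathcal B$ is nonzero at some interior point $\theta_0$ of $I$. So $\mathcal B$ has a basis with $\varphi_j(\theta_0+s)=s^j+O(s^m)$ for $0\le j<m$. Given distinct $t_i\in\mathbb R$, apply (7) to the numbers $\theta_0+ht_i$. Expand in the functions $h^{-j}\varphi_j(\theta_0+ht)$, which tend to $t^j$, normalize the coefficients and let $h\downarrow0$. We obtain (7) on $\mathbb R$ for a nonzero map into the polynomials of degree at most $T$.

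Now fix distinct nodes $t_z$. Let $\mathcal C$ be the closed convex cone of linear maps $q$ into these polynomials that satisfy the three conditions of Definition 3, except that $q(v)$ only has to vanish at $t_z$. For each doublet put $\Lambda_z(q)=q(v)'(t_z)$. If $\Lambda(q)=0$ for some $q\in\mathcal C\setminus\{0\}$, then $q$ is a certificate. Assume that there is no such $q$. Then $\Lambda(\mathcal C)$ is a closed convex cone.

Given signs $\sigma_z$, place the two pixels of each doublet at $t_i=t_z+\sigma_zh$ and $t_{i'}=t_z-\sigma_zh$, and let $h\downarrow0$ in (7). This yields $q\in\mathcal C\setminus\{0\}$ with $\sigma_z\Lambda_z(q)\ge0$ for all doublets. Thus $\Lambda(\mathcal C)$ contains a nonzero vector in every closed orthant. Consequently, every vector in its dual cone has a zero coordinate.

The dual cone is convex, so it lies in a single coordinate hyperplane, say the one belonging to $z$. By the bipolar theorem, $\Lambda(\mathcal C)$ contains the $z$-th unit vector. Multiplying a preimage by $(t-t_z)^2$ gives a certificate. Nodes that are not distinct are covered by one more limit. ∎

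## 5 Necessity of Three Measurements per Pixel

We now move the nodes to $0$ in a suitable order. This forces the certificates to vanish at $0$ to high order, and nonnegativity will produce more zeros than were prescribed.

### 5.1 Three Moves

Put $s_*=\lfloor T/2\rfloor+2$. A *state* consists of a subfamily $Z'\subseteq Z$ and subspaces
$$\mathbb R^d=E_0\supseteq E_1\supseteq\cdots,\qquad E_s=E_{s_*}\text{ for }s\ge s_* .$$
It is *viable* if for every choice of nodes there is a certificate $q$ for $Z'$ such that $t^{2s}$ divides $q(y)$ whenever $y\in E_s$. Since $2s_*>T+2$, such a $q$ vanishes on $E_{s_*}$. Hence
$$E_{s_*}\ne\mathbb R^d\quad\text{in every viable state.} \tag{8}$$

The *level* of a vector $y$ is $\sup\{s\mid y\in E_s\}$. To *raise* a vector of finite level $\ell$ means to add its span to $E_{\ell+1}$, and also to all later spaces if $\ell+1=s_*$. Raising a vector of infinite level has no effect. To *consume* a member of $Z'$ means to remove it from $Z'$.

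**Move A (a doublet).** Consume $(u,v)$. Choose a basis of $\operatorname{span}(u,v)$ such that each intersection of this span with an $E_s$ is spanned by basis vectors. Raise the basis vectors in order of decreasing level. Then raise $u$.

**Move B (a circuit).** Take $m$ points of $Z'$ of the same finite level $\ell$ that are minimally dependent modulo $E_{\ell+1}$ and do not form a parallel pair. Write the dependency as
$$\sum_{x\in C_+}\lambda_xx-\sum_{x\in C_-}\lambda_xx\in E_{\ell+1},\qquad\lambda_x>0,\quad|C_+|\le|C_-|. \tag{9}$$
Consume $C_+$, and raise $m-1$ of the $m$ points.

**Move C (a parallel pair).** Take points $x,x'$ of $Z'$ of the same finite level $\ell$ with $v=x'-\lambda x\in E_{\ell+1}$ and $\lambda>0$. Consume both. Raise $v$ once, and then raise $x$ twice.

In Move B we have $C_+=\emptyset$ if $m=2$, and $|C_+|\le\lfloor m/2\rfloor$ if $m\ge3$. In both cases
$$m-1\ge\tfrac32|C_+|. \tag{10}$$

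**Lemma 3 (Preservation of Viability).** Each move turns a viable state into a viable state.

*Proof.* We keep the nodes of all members that are not consumed fixed.

*Move A.* Let the node of the doublet tend to $0$ through nonzero values. In the limit, $t^{2\ell+2}$ divides $q(y)$ for each $y\in\operatorname{span}(u,v)$ of level $\ell$. If $u$ has level $\ell$, then $t^{2\ell+4}$ divides $q(u)$. Raising the first basis vector does not change the level of the second. After the basis vectors have been raised, $u$ has level $\ell+1$ or infinite level. So all raises are justified.

*Move B.* Let the nodes of $C_+$ tend to $0$. In the limit, $t^{2\ell+2}$ divides $q(x)$ for $x\in C_+$. By (9), it also divides $\sum_{x\in C_-}\lambda_xq(x)$. The summands are nonnegative on $\mathbb R$, so it divides each of them.

*Move C.* Let $r\ge\ell+1$ be the level of $v$. If the level is infinite, then $q(v)=0$ and we take $r=\ell+1$ instead. Write $q(v)=t^{2r}f$. We need a certificate such that
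$$t^{2\ell+4}\mid q(x),\qquad f(0)=f'(0)=0 .$$

Give $x$ the node $\tau$ and $x'$ the node $\tau'$, where $0<\tau<\tau'$. Nonnegativity of $q(x)$ and $q(x')$ gives $f(\tau)\ge0\ge f(\tau')$.

First let $\tau\downarrow0$. Then $f(0)\ge0\ge f(\tau')$, and $t^{2\ell+2}$ divides $q(x)$, hence also $q(x')$. Next let $\tau'\downarrow0$. We obtain
$$f(0)=0,\qquad f'(0)\le0,\qquad t^{2\ell+4}\mid q(x').$$
Now $t^{2\ell+3}$ divides $\lambda q(x)=q(x')-q(v)$. As $q(x)\ge0$ on $\mathbb R$, so does $t^{2\ell+4}$.

Exchanging the roles of the two nodes gives a second certificate $\tilde q$ with $t^{2\ell+4}\mid\tilde q(x)$, $\tilde f(0)=0$ and $\tilde f'(0)\ge0$. If one of the two derivatives is zero, we are done. Otherwise a combination of $q$ and $\tilde q$ with positive coefficients has derivative zero. This combination is nonzero: since $q(v)\neq0$, the map $q$ is nonzero at $x$ or $x'$, and both maps are nonnegative there. ∎

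### 5.2 Counting the Zeros

The moves have to be spread evenly over all directions of $\mathbb R^d$. We achieve this by working in rounds. The following lemma is proved in Appendix A.

**Lemma 4 (Splitting into Rounds).** There is an absolute constant $C_1\ge10$ with the following property. Let $M\geq2$ and $n>0$, and let $Z$ be a system of size at most $M$ that satisfies (i). Put $R=\lceil\sqrt n\,\rceil$, and suppose that
$$\varepsilon:=C_1n^{-1/4}\sqrt{\log M}\le\tfrac12 .$$
Then there is a partition $Z=Z_1\cup\dots\cup Z_R$ such that $\operatorname{val}(Z_\rho,E)\ge(1-\varepsilon)\operatorname{val}(Z,E)/R$ for all $\rho$ and all subspaces $E$.

**Proposition 2 (Degree Bound).** Let $M\ge2$ and $n>0$. If a system of size at most $M$ satisfies (i) and (ii), then
$$n\le\frac T2+C_2\,n^{3/4}\sqrt{\log M}$$
with an absolute constant $C_2$.

*Proof.* For $\varepsilon>\frac12$ the claim holds with $C_2=2C_1$. Otherwise take the partition from Lemma 4. We start from $Z'=Z$ and $E_s=0$ for $s\ge1$, which is viable by (ii).

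In round $\rho$, apply Move A to all doublets of $Z_\rho$. Then apply Moves B and C to unconsumed points of $Z_\rho$ for as long as possible. This terminates, since each such move enlarges one of $E_1,\dots,E_{s_*}$.

Let $(E_s)$ and $(E_s')$ be the subspaces before and after the round. Fix $s\ge1$, and put
$$E=E_s',\qquad\Delta_s=\sum_{r=1}^s\operatorname{codim}E_r,\qquad\Delta_s'=\sum_{r=1}^s\operatorname{codim}E_r' .$$
We say that a raise *counts* if it starts from a level below $s$. Then $\Delta_s-\Delta_s'$ is at least the number of raises that count. The subspaces only grow, so every raise of a vector outside $E$ counts.

- In Move A, the number of raises of vectors outside $E$ is at least the term of the doublet in $\operatorname{val}(Z_\rho,E)$.
- If Move B consumes a point outside $E$, then $\ell<s$ and all $m-1$ raises count. By (10), this is at least $\frac32$ per consumed point.
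- After Move C, both points have level at least $\ell+2$. If one of them lies outside $E$, then $\ell+2<\min\{s,s_*\}$, so both raises of $x$ count. The raise of $v$ counts as well, unless $v\in E$. In that case $x$ and $x'$ are parallel modulo $E$, which happens for at most $\nu(Z_\rho^\circ,E)$ moves.

At the end of the round, the unconsumed points of $Z_\rho$ of each finite level $\ell$ are independent modulo $E'_{\ell+1}$. Thus at most $\operatorname{codim}E$ of them lie outside $E$. Altogether,
$$\Delta_s-\Delta_s'\ge\operatorname{val}(Z_\rho,E)-\tfrac32\operatorname{codim}E\ge\mu\operatorname{codim}E_s',\qquad\mu:=\frac{(1-\varepsilon)n}R-\frac32 . \tag{11}$$
Here $0<\mu\le\sqrt n$.

Let $\eta=n^{-3/4}\sqrt{\log M}$, and consider the potential
$$\Phi=\sum_{s\ge1}(1-\eta)^s\operatorname{codim}E_s=\eta\sum_{s\ge1}(1-\eta)^s\Delta_s .$$
Summing (11) shows that each round divides $\Phi$ by at least $1+\eta\mu$. Initially $\Phi=d(1-\eta)/\eta$, where $d\le M$ because the vectors of $Z$ span $\mathbb R^d$ by (i). After the last round, Lemma 3 and (8) give $\Phi\ge(1-\eta)^{s_*}/\eta$. Therefore
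$$R\log(1+\eta\mu)\le\log M+(s_*-1)\frac{\eta}{1-\eta}.$$
Dividing by $\eta$ and using $\log(1+y)\ge y-y^2/2$, we obtain
$$R\mu\Big(1-\frac{\eta\mu}2\Big)\le n^{3/4}\sqrt{\log M}+\frac{T/2+1}{1-\eta}.$$
Since $\eta\le\varepsilon$, $\eta\mu\le\varepsilon$ and $R\mu\ge(1-\varepsilon)n-3\sqrt n$, this yields $n\le T/2+O(\varepsilon n)$. ∎

### 5.3 The Sharp Constant

**Theorem 3 (Necessity of Three Measurements per Pixel).** There is an absolute constant $C$ with the following property. For every $L\ge4$, $T\ge3$ and every real analytic curve $b:I\to\mathbb R^T$ there is a $\delta>0$ such that, whenever $B$ is a $\delta$-fine dictionary for $b$, $A\in\mathbb R^{L\times M}$ and some admissible regularizer is exact for $(A,B)$, we have
$$M\le\frac{(L+1)T}3+C\,L\,T^{3/4}\sqrt{\log(LT)} .$$

*Proof.* Suppose that no such $\delta$ exists. By (2), one fixed $M\le LT$ above the bound then occurs for arbitrarily fine dictionaries. Propositions 1 and 2 apply with $n=3M/(2(L+1))\le3T/2$. They give
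$$M=\tfrac23(L+1)n\le\frac{(L+1)T}3+\tfrac23C_2(L+1)(3T/2)^{3/4}\sqrt{\log(LT)},$$
which is a contradiction for $C=2C_2$. ∎

Theorems 1, 2 and 3, together with (2), give the following result.

**Corollary 1 (Price of the Relaxation).** Let $L\to\infty$ and $T/\log^2L\to\infty$. For each pair $(L,T)$, let $B$ be a Chebyshev dictionary for a real analytic curve, with $N\ge LT$ and as fine as Theorem 3 requires. Then, for any $\alpha,\beta\ge0$, the largest $M$ for which $\alpha\|\cdot\|_{1,\infty}+\beta\|\cdot\|_{1,1}$ is exact with some $A\in\mathbb R^{L\times M}$ equals $(\frac13+o(1))LT$. No admissible regularizer improves this constant. For $\|\cdot\|_{0,\infty}$, the largest such $M$ equals $(1+o(1))LT$.

## 6 Conclusions

For pixels with distinct atoms and fine analytic Chebyshev dictionaries, the restriction $M\le L$ of [1] can be relaxed to about $LT/3$. For large $L$ and $T\gg\log^2L$ it can be relaxed no further. Asymptotically, the nonconvex problem needs one measurement per pixel, and two suffice for a convex program with unstructured measurements. With data of the form $AUB^T$, admissible convex programs need three. Since the operator of Theorem 1 relies on nonnegativity alone, no admissible regularizer improves the leading term.

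These results concern exact data, freely designed operators and the worst choice of distinct atoms. The fineness $\delta$ comes from a compactness argument and is not quantified. We have not determined the optimal constant for $T=O(\log^2L)$, for randomly chosen atoms, or for exactly equal amplitudes, which Definition 1 disregards as a null set.

## References

[1] P. Heins, M. Moeller, M. Burger. Locally sparse reconstruction using the $\ell^{1,\infty}$-norm. arXiv:1405.5908, 2014.

[2] D. L. Donoho, J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proc. Natl. Acad. Sci. USA* 102, 2005.

[3] H. B. Zarucha, P. Jung. Non-negative sparse recovery at minimal sampling rate. arXiv:2409.00503, 2024.

[4] S. Jokar, V. Mehrmann. Sparse solutions to underdetermined Kronecker product systems. *Linear Algebra Appl.* 431, 2009.

[5] A. Eftekhari, T. Bendory, G. Tang. Stable super-resolution of images: a theoretical study. arXiv:1805.09513, 2018.

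[6] B. Kurmanbek, E. Robeva. Multivariate super-resolution without separation. arXiv:2210.09979, 2022.

[7] G. Kalai, A. Wigderson. Neighborly embedded manifolds. *Discrete Comput. Geom.* 40, 2008.

[8] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.

[9] J. Bennett, A. Carbery, M. Christ, T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geom. Funct. Anal.* 17, 2008.

[10] D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Math. Program.* 82, 1998.

[11] K. Quanrud. Quotient sparsification for submodular functions. *Proc. SODA*, 2024.

[12] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[13] J. Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards* 69B, 1965.

[14] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

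## A Splitting a System into Rounds

The proof of Lemma 4 uses three known results.

- *Base packing* [13]. If a finite family in $\mathbb R^d$ has at least $k\operatorname{codim}E$ members outside every subspace $E$, where $k\in\mathbb N$, then it contains $k$ disjoint bases.
- *Sign patterns* (Warren, Pollack and Roy, cf. [14, Theorem 6.2.1]). For $m\ge r\ge2$, a list of $m$ real polynomials of degree at most $D$ in $r$ variables has at most $(50Dm/r)^r$ sign patterns in $\{-,0,+\}^m$.
- *Chernoff's bound.* Let $\xi$ be a sum of independent variables with values in $[0,3]$. If $\mathbb E\xi\ge m_0$ and $0\le m_0\le m$, then $\mathbb P(\xi<m_0-\varepsilon m/2)\le e^{-\varepsilon^2m/24}$.

*Proof of Lemma 4.* The assumption on $\varepsilon$ implies $n\ge100$. Let $\mathcal V$ be the family of nonzero vectors occurring in $Z$. By Definition 3,
$$|\mathcal V\setminus E|\le\operatorname{val}(Z,E)\le2|\mathcal V\setminus E| .$$
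By (i) and base packing, $\mathcal V$ contains $\lfloor n/2\rfloor\ge n/3$ disjoint bases, which we fix.

The *type* of a subspace $E$ records which members of $\mathcal V$ lie in $E$, which pairs of the others are proportional modulo $E$, and the signs of the factors. The type determines the value at $E$ of every subfamily of $Z$.

*Counting types.* Let $E$ be a proper subspace, and put $h=\lfloor\operatorname{val}(Z,E)/n\rfloor\ge1$ and $r=6h\le M$. Fewer than $2hn$ members of $\mathcal V$ lie outside $E$. So one of the fixed bases has at least one and at most $r$ members outside $E$. These members determine the span $E^-\subseteq E$ of the rest of that basis. For given $h$ there are thus at most $M^r$ possibilities for $E^-$, and $\operatorname{codim}E^-\le r$.

Replacing $E$ by the span of its vectors of the form $y-\lambda y'$, with $y,y'\in\mathcal V$ and $\lambda\in\mathbb R$, does not change its type. We may therefore assume that $E/E^-$ has a basis of at most $r$ vectors $y_l-\lambda_ly_l'$. There are at most $(M^2+1)^r$ choices for the pairs $(y_l,y_l')$.

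Let $\omega$ be the exterior product of this basis in the Euclidean space $\mathbb R^d/E^-$. Then $\Gamma(y,y')=\langle\omega\wedge y,\omega\wedge y'\rangle$ is a positive multiple of the scalar product of $y$ and $y'$ in $\mathbb R^d/E$. The type of $E$ is determined by the signs of
$$\Gamma(y,y')\qquad\text{and}\qquad\Gamma(y,y)\Gamma(y',y')-\Gamma(y,y')^2,\qquad y,y'\in\mathcal V.$$
These are at most $2M^2$ polynomials of degree at most $4r$ in the $\lambda_l$. They have at most $(400M^2)^r$ sign patterns. Hence there are at most $M^{C_3h}$ types with a given $h$, where $C_3$ is absolute.

*Random partition.* Assign the members of $Z$ independently and uniformly to the $R$ rounds. Being parallel modulo $E$ divides the points outside $E$ into classes. A class with $m$ points contributes
$$\tfrac32m-\lfloor m/2\rfloor=m+\tfrac12[m\text{ is odd}]$$
to the value. Thus $\operatorname{val}(Z_\rho,E)=\xi+\frac12\xi'$. Here $\xi$ is the number of points of $Z_\rho$ outside $E$ plus the terms of its doublets, and $\xi'$ is the number of classes with an odd number of points in $Z_\rho$.

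Both $\xi$ and $\xi'$ are sums of independent variables with values in $[0,3]$. A class of size $m\ge1$ contributes to $\xi'$ with probability $\frac12(1-(1-2/R)^m)\ge1/R$. So the means of $\xi$ and $\xi'$ are at least $1/R$ times the corresponding quantities for $Z$, and each of those quantities is at most $\operatorname{val}(Z,E)$.

By Chernoff's bound, the assertion fails for a given round and type with probability at most
$$2\exp\Big(-\frac{\varepsilon^2hn}{24R}\Big)\le2M^{-C_1^2h/48}.$$
If $C_1$ is large enough, the sum over the $R\le M$ rounds, all $h\ge1$ and all types is less than one. ∎
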